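# Optimality of stratified spatial sampling for arbitrary canopies and a universal lower bound for coverage estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canopy coverage is often estimated by placing one random site in each of $n$ small strata. This scheme is known to improve on uniform random sampling, but not whether another placement or weighting of the sites could do much better on an irregular canopy. The question is settled here, up to constant factors, for every bounded measurable canopy and all linear estimators. The mean squared error is averaged over the position, orientation and scale of the canopy. It is proven that no strategy attains an error of smaller order than $n^{-3/2}$ for any canopy of positive area, and that this order is attainable if and only if the perimeter is finite. This extends the Beck–Montgomery theorem on irregularities of distribution to arbitrary measurable sets and arbitrary real weights. Moreover, stratified sampling is optimal canopy by canopy. A strategy whose worst-case error is at most $B$ times that of uniform random sampling can improve on it by at most a constant multiple of $\sqrt B$, and the exponent is sharp. The results hold in every dimension and extend to count data.

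## 1. Introduction

Many environmental surveys aim at the total

$$T=\int_A y(u)\,du \tag{1.1}$$

of a fixed attribute $y$ over a planar region $A$. When $y$ is the indicator $1_C$ of the set $C$ covered by vegetation, $T$ is the canopy coverage. Under the design-based approach, the surveyor chooses a strategy, that is, a scheme for placing $n$ sample sites together with an estimator.

Under Uniform Random Sampling (URS) the variance is of order $n^{-1}$. Under "one-per-stratum" Stratified Sampling (SS), $A$ is divided into $n$ compact strata, and a uniform site is drawn independently in each. Barabesi, Franceschi and Marcheselli (2012) showed that SS is "superefficient." In particular, its variance is $O(n^{-3/2})$ for the indicator of a set with rectifiable boundary.

These are upper bounds for one scheme. They leave open the problem that those authors regard as central, namely the choice of the strategy. Many competing schemes are in use [Stevens and Olsen (2004), Di Biase, Marcheselli and Pisani (2025)], and each may be combined with many weightings. The classical optimality results assume a super-population model [Matérn (1960), Bellhouse (1977)]. Furthermore, a real canopy need not look rectifiable at the scale of the strata.

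The closest model-free results belong to the theory of irregularities of distribution. They concern equally weighted sites, with the squared error averaged over similar copies of a set. Beck (1987) obtained a lower bound of order $n^{-3/2}$ for convex sets, and Montgomery (1994, Chapter 6) did so for sets with piecewise smooth boundary. Brandolini, Colzani and Travaglini (2023) treated sets whose overlaps with their translates obey two-sided power laws. Beretti and Gennaioli (2024) treated sets of finite perimeter. For recent upper bounds, see Bramati, Brandolini and Travaglini (2026).

In all these lower bounds, regularity ensures that the Fourier spectrum of the set is present at every fine scale. The spectrum of a general set may be negligible over long ranges of scales, and a strategy may move its errors into those ranges. As shown in Section 3, cluster sampling can really gain in this way.

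In this paper, a single inequality is proven which limits the gain, for every bounded measurable set and every linear strategy. It shows that the order $n^{-3/2}$ is a barrier for all canopies. It also shows that SS is optimal up to a constant on each individual canopy, among all strategies which spread their sites over the region.

Two ideas of the proof have earlier sources. Kolountzakis and Wolff (1999) bounded the Fourier tail of an arbitrary set from below, using the fact that a bounded band-limited function cannot jump. The treatment of arbitrary weights uses the operator of Landau (1967), with a rank argument related to those of Vybíral (2020) and Krieg and Vybíral (2023). The new step is to count all the scales at which a strategy is unusually accurate, wherever they lie, and to match this count with the share of the spectrum that a set can place there.

## 2. Lower bounds in spatial total estimation

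The results are given in $\mathbb R^d$, with $d=2$ for field surveys and $d=3$ for stereology. Let $a(\cdot)$ denote Lebesgue measure and let $A$ be a bounded Borel set with $a(A)>0$. The mean spacing of $n$ sites is

$$h=(a(A)/n)^{1/d}.$$

A *linear strategy of size $n$* consists of a random number $\nu$ of sites $V_1,\dots,V_\nu$ and of random real weights $w_1,\dots,w_\nu$. Their joint law does not depend on $y$, and $\mathrm E[\nu]\le n$. The estimator and its error are

$$\widehat T_n=\sum_{k=1}^{\nu}w_k\,y(V_k),\qquad \mathrm{MSE}[y]=\mathrm E[(\widehat T_n-T)^2]. \tag{2.1}$$

This class contains the Horvitz–Thompson estimator under any scheme [Cordy (1993)]. It also contains regression, calibration and kriging estimators based on fixed auxiliary information. The weights may be negative and the estimator may be biased.

A strategy tailored to one function may have no error for it, so some averaging is necessary. Let $y$ be a bounded Borel function on $\mathbb R^d$ with bounded support. Its similar copies are $y_{t,O,z}(u)=y(O^{-1}(u-z)/t)$. Following Beck (1987), the *risk* is defined as

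$$R(y)=\frac1{a(A)}\int_0^1\!\!\int\!\!\int_{\mathbb R^d}\mathrm{MSE}[y_{t,O,z}]\,dz\,dO\,dt, \tag{2.2}$$

where $dO$ is the uniform probability on the orthogonal matrices. Thus the surveyor may know the shape of the pattern completely, but not its position, orientation or scale.

The irregularity of a bounded Borel set $C$ is described by

$$\gamma_C(r)=\sup_{\|z\|\le r}a\big(C\,\triangle\,(C+z)\big),\qquad L_C(r)=\gamma_C(r)/r.$$

Informally, $L_C(r)$ is the size of the boundary as measured with a ruler of length $r$. The function $\gamma_C$ is nondecreasing and tends to $0$ as $r\to0$. It satisfies $\gamma_C(kr)\le k\gamma_C(r)$ for positive integers $k$.

Let $\mathrm{Per}(C)\in[0,\infty]$ be the perimeter, that is, the total variation of $1_C$. For a unit vector $v$, the ratio $a(C\triangle(C+rv))/r$ is at most the variation of $1_C$ in the direction $v$, and converges to it as $r\to0$ [Galerne (2011)]. Hence,

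$$\mathrm{Per}(C)/d\le\liminf_{r\to0}L_C(r)\le\sup_{r>0}L_C(r)\le \mathrm{Per}(C). \tag{2.3}$$

The only requirement on the attribute is a gap in its range. Taking the width of the gap as the unit, let us assume that, for some $\tau\ge0$ and some set $C$ with $a(C)>0$,

$$0\le y\le\tau\ \text{ outside } C,\qquad \tau+1\le y\le M\ \text{ on } C. \tag{2.4}$$

Indicators and counts satisfy (2.4). So does an attribute such as tree height, which vanishes off the canopy and exceeds a threshold on it. No continuity of $y$ and no regularity of $C$ are assumed.

Finally, let

$$D(\xi)=\sum_{k=1}^\nu w_k e^{-2\pi\mathrm i\,\xi\cdot V_k}-\int_Ae^{-2\pi \mathrm i\,\xi\cdot u}\,du.$$

A strategy is said to be *balanced at range $\ell$* if

$$\int_{\|\xi\|\le1/\ell}\mathrm E[|D(\xi)|^2]\,d\xi\le a(A)/4. \tag{2.5}$$

In words, the weighted sample roughly resembles $1_A$ once details finer than $\ell$ are filtered out. The condition is weak: even URS is balanced at range $8h$.

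The main result of the paper is the following (Result 4 in the Appendix). *There exist $\ell_A>0$, depending only on $A$, and $c>0$, depending only on $d$ and $M$, such that*

$$\boxed{\,R(y)\ \ge\ c\,h^{d+1}L_C(\ell)\,} \tag{2.6}$$

*for every $n$, every $y$ satisfying (2.4), and every linear strategy of size $n$ which is balanced at some range $\ell\le\ell_A$.*

A strategy with vanishing risk is eventually balanced at every fixed range. Therefore, (2.6) also gives a bound with no condition on the strategy (Result 5 in the Appendix). *Let $R_n^*(y)$ be the infimum of the risk over all linear strategies of size $n$. For every $y$ satisfying (2.4),*

$$\inf_{n\ge1}\,n^{1+1/d}R_n^*(y)>0,\qquad \liminf_{n\to\infty}\frac{R_n^*(y)}{h^{d+1}}\ge\frac cd\,\mathrm{Per}(C), \tag{2.7}$$

*including the case $\mathrm{Per}(C)=\infty$.* The periodic version customary in discrepancy theory is given in Remark 2.

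## 3. Optimality of stratified sampling

Under SS, the site in the stratum $A_k$ has weight $a(A_k)$. As in Barabesi, Franceschi and Marcheselli (2012), let us require that

$$\operatorname{diam}(A_k)\le bh,\qquad k=1,\dots,n, \tag{3.1}$$

for a constant $b\ge1$. On the basis of Result 6 in the Appendix, every bounded Borel set $C$ satisfies

$$R_{\mathrm{SS}}(1_C)\le b^{d+1}h^{d+1}L_C(h). \tag{3.2}$$

Apart from constants, (2.6) and (3.2) differ only in the length of the ruler.

Let us now consider any competitor such that, for some $B\ge1$,

$$\mathrm{MSE}[f]\le B\,\frac{a(A)}n\int_Af(u)^2\,du\quad\text{for all bounded Borel } f. \tag{3.3}$$

Thus $B$ is a worst-case design effect. Every strategy which is never worse than URS satisfies (3.3) with $B=1$, and SS satisfies it with $B=b^d$. Result 6 gives the following comparison. *If (3.3) holds and $8B^{1/d}h\le\ell_A$, then, for every bounded Borel set $C$,*

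$$R(1_C)\ \ge\ \frac{c}{8B^{1/d}}\,h^{d+1}L_C(h)\ \ge\ \frac{c}{8\,b^{d+1}B^{1/d}}\,R_{\mathrm{SS}}(1_C). \tag{3.4}$$

Neither the constant nor the required sample size depends on $C$. This is stronger than minimax optimality over a regularity class, since it holds for each set separately, even against a competitor designed for that set. Taking SS itself as the competitor shows that its risk has exact order $h^{d+1}L_C(h)$.

Systematic grids do not satisfy (3.3) with bounded $B$, owing to periodic attributes. However, if the boundary of $A$ has measure zero, every scheme with one site in each cell of diameter $O(h)$ is balanced at a range $O(h)$ (Remark 1). Hence, systematic grids, tessellation schemes and the placement of sites at stratum centers gain at most a constant factor over SS. All these comparisons extend to attributes with values in $\{0,1,\dots,M\}$, with constants depending on $M$.

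The factor $B^{1/d}$ in (3.4) cannot be improved (Result 7 in the Appendix). *For arbitrarily large $B$, there are sets and unbiased strategies satisfying (3.3) whose risk is smaller than that of SS by a factor of order $B^{1/d}$.* These strategies use clusters of $B$ sites, matched to a fine periodic pattern. In the plane, a gain by a large factor $G$ on a single canopy thus costs a factor of order $G^2$ in the worst case.

## 4. Consequences for canopy coverage estimation

Let $d=2$ and let $C$ be a canopy of positive area. From (2.3), (2.7) and (3.2),

$$\frac c2\,\mathrm{Per}(C)\le\liminf_{n}\frac{R_n^*(1_C)}{h^3}\le\limsup_n\frac{R_{\mathrm{SS}}(1_C)}{h^3}\le b^3\,\mathrm{Per}(C). \tag{4.1}$$

Hence, the order $n^{-3/2}$ is attainable, even along a subsequence, if and only if the perimeter is finite. In that case SS is asymptotically within a factor $2b^3/c$ of the best linear strategy of any kind.

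For a rougher canopy, (3.4) supplies the appropriate order. For example, if $\gamma_C(r)$ is of order $r^\alpha$ with $0<\alpha<1$, the best order under (3.3) is $n^{-1-\alpha/2}$, and SS attains it. No power law is needed, however. A canopy may be smooth at some scales and fragmented at others, and SS is optimal at each large sample size without any knowledge of this structure. Tree counts in fixed-radius plots are covered as well.

Barabesi, Franceschi and Marcheselli (2012) report faster rates for line-intercept sampling. There is no conflict, since a transect observes a continuum of points. Rather, (2.7) shows that this feature is essential. If every transect is read at a fixed number of points and the readings are combined linearly, the barrier $n^{-3/2}$ returns.

## 5. Concluding remarks

The "superefficiency" of one-per-stratum sampling in coverage estimation is, up to a constant, all that a spatially balanced linear strategy can achieve. This holds without a super-population model and without any condition on the canopy boundary.

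Three limits of the findings should be noted. The constant $c$ given by the proof is very small, so the results do not rank schemes whose risks differ by a moderate factor. The bounds concern the average (2.2), rather than one placement of the canopy. Finally, adaptive schemes and nonlinear estimators are not covered.

## Appendix

The Fourier transform is $\widehat y(\eta)=\int y(u)e^{-2\pi\mathrm i\,\eta\cdot u}du$. Let $s(\rho)$ be the mean of $\mathrm E[|D(\xi)|^2]$ over the sphere $\|\xi\|=\rho$. For integers $i$, let

$$s_i=\int_{2^i}^{2^{i+1}}s(\rho)\frac{d\rho}\rho,\qquad e_i=\int_{2^i\le\|\eta\|<2^{i+1}}|\widehat y(\eta)|^2d\eta,\qquad \gamma_i=\gamma_C(2^{-i}).$$

By Plancherel's theorem and monotone convergence, $\ell_A>0$ may be chosen so that

$$\int|\widehat{1_A}(\zeta)|^2\,(1-4d\,\ell_A\|\zeta\|)_+\,d\zeta\ge a(A)/2. \tag{A.1}$$

Let $\phi$ be a fixed Schwartz probability density with $\widehat\phi(\xi)=0$ for $\|\xi\|\ge1$. The letter $\kappa$ denotes constants depending only on $d$, which may change between occurrences.

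**Result 1.** *Every linear strategy satisfies*

$$a(A)R(y)=\int \mathrm E[|D(\xi)|^2]\,W(\xi)\,d\xi=\int|\widehat y(\eta)|^2\int_{\|\eta\|}^\infty\Big(\frac{\|\eta\|}\rho\Big)^{d+1}s(\rho)\frac{d\rho}\rho\,d\eta, \tag{A.2}$$

*where $W(\xi)=\int_0^1\int t^{2d}|\widehat y(tO^{-1}\xi)|^2\,dO\,dt$.*

*Proof.* As a function of $z$, the error for $y_{t,O,z}$ is the convolution of a finite signed measure with a square-integrable function. Its Fourier transform has modulus $|D(\xi)|\,t^d|\widehat y(tO^{-1}\xi)|$. The first equality follows from the theorems of Plancherel and Tonelli. The substitution $\eta=tO^{-1}\xi$ turns the expression into $\int|\widehat y(\eta)|^2\int_0^1t^ds(\|\eta\|/t)\,dt\,d\eta$. Setting $\rho=\|\eta\|/t$ gives the second equality. ∎

The next result shows that a large drop of $\gamma_C$ between two scales requires spectral mass between them.

**Result 2.** *There exists $\Gamma=\Gamma(d,M)\ge1$ such that, under (2.4), for all integers $i\le j$,*

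$$\gamma_i\le\Gamma\Big(\gamma_j+\sum_{i\le k<j}e_k\Big). \tag{A.3}$$

*Proof.* Let $\psi$ be a real Schwartz function with $0\le\widehat\psi\le1$ and $\widehat\psi=1$ on the unit ball. Put $\phi_j(u)=2^{jd}\phi(2^ju)$ and $\psi_i(u)=2^{id}\psi(2^iu)$, and let

$$f=\phi_j*y,\qquad g=\phi_j*\psi_i*y.$$

The function $g$ has Lipschitz constant at most $M2^i\|\nabla\psi\|_1$. The transform of $f-g$ is bounded in modulus by $|\widehat y|$, and it vanishes unless $2^i<\|\eta\|<2^j$. Hence,

$$\|f-g\|_2^2\le\sum_{i\le k<j}e_k.$$

Moreover,

$$\|\phi_j*1_C-1_C\|_1\le\int\phi(x)\,\gamma_C(2^{-j}\|x\|)\,dx\le\gamma_j\int\phi(x)(1+\|x\|)\,dx=\kappa\gamma_j.$$

Let $F$ be the set where $|f-g|>1/8$ or $|\phi_j*1_C-1_C|>1/(8M)$. By Markov's inequality,

$$a(F)\le64\sum_{i\le k<j}e_k+8M\kappa\gamma_j.$$

Condition (2.4) implies that $\tau+1-M(1-1_C)\le y\le\tau+M1_C$ everywhere. Convolving with $\phi_j\ge0$ shows that, outside $F$, we have $g\ge\tau+3/4$ on $C$ and $g\le\tau+1/4$ off $C$.

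Let $q=\lceil4M\|\nabla\psi\|_1\rceil$ and $\|z\|\le2^{-i}/q$, so that $|g(u-z)-g(u)|\le1/4$. If exactly one of $u$ and $u-z$ belongs to $C$, one of them must therefore belong to $F$. Thus $\gamma_C(2^{-i}/q)\le2a(F)$, and $\gamma_i\le2q\,a(F)$. ∎

The following result bounds the number of scales at which a strategy can be much more accurate than URS. Given $\ell$, let $i_0$ be the integer such that

$$\frac1{2\sqrt d\,\ell}<2^{i_0}\le\frac1{\sqrt d\,\ell}.$$

Put $\delta=2^{-4d-8}$ and

$$U=\{j>i_0:\ s_k<\delta\,a(A)h^d\ \text{ for all }k\text{ with } j-2\le k\le j+d\}.$$

**Result 3.** *If a linear strategy of size $n$ is balanced at range $\ell\le\ell_A$, then $U$ is finite and*

$$2^{\operatorname{card}(U)}\le32\sqrt d\;\ell/h. \tag{A.4}$$

*Proof.* Let $J$ be a finite subset of $U$. Let $\Omega$ be the set of vectors each of whose coordinates has the form

$$x+\sum_{j\in J}\varepsilon_j2^j,\qquad 0\le x<2^{i_0},\quad\varepsilon_j\in\{0,1\}.$$

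It is a union of $2^{d\operatorname{card}(J)}$ disjoint cubes of side $2^{i_0}$. Let $\Lambda\subset\Omega\times\Omega$ consist of the pairs of points lying in different cubes. For $\lambda\in[1/2,1]$ and an orthogonal matrix $O$, put

$$I(\lambda,O)=\iint_\Lambda\mathrm E\big[|D(\lambda O(\xi-\xi'))|^2\big]\,d\xi\,d\xi'.$$

*Lower bound.* Let $\Omega'=\lambda O\Omega$. On $L^2(\Omega')$, let $P$ and $S$ be the integral operators with kernels

$$\widehat{1_A}(\xi-\xi')\qquad\text{and}\qquad\sum_{k=1}^\nu w_ke^{-2\pi\mathrm i(\xi-\xi')\cdot V_k}.$$

The operator $P$ is a compression of an orthogonal projection, so its norm is at most $1$. The operator $S$ has rank at most $\nu$. If $\Pi$ is the orthogonal projection onto the range of $S$, the Hilbert–Schmidt norms satisfy

$$\|P-S\|_{HS}^2\ge\|P-\Pi P\|_{HS}^2=\|P\|_{HS}^2-\|\Pi P\|_{HS}^2\ge\|P\|_{HS}^2-\nu.$$

Each cube $Q$ of $\Omega'$ has side at least $1/(4\sqrt d\,\ell)$. Consequently,

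$$a(Q\cap(Q+\zeta))\ge a(Q)(1-4d\ell\|\zeta\|)_+.$$

Retaining only pairs in the same cube and using (A.1) gives $\|P\|_{HS}^2\ge a(A)a(\Omega')/2$. Taking expectations,

$$\iint_{\Omega'\times\Omega'}\mathrm E[|D(\xi-\xi')|^2]\,d\xi\,d\xi'\ge a(A)a(\Omega')/2-n.$$

Each cube has diameter at most $1/\ell$. By (2.5), pairs in the same cube contribute at most $a(A)a(\Omega')/4$ to the left side. The other pairs contribute $\lambda^{2d}I(\lambda,O)$. Hence,

$$I(\lambda,O)\ge2^{-d-2}a(A)a(\Omega)-n. \tag{A.5}$$

*Upper bound.* Let $(\xi,\xi')\in\Lambda$ and $\zeta=\xi-\xi'$. Split $J$ into maximal runs of consecutive integers. Let $\{p,\dots,p'\}$ be the highest run in which the digits $\varepsilon_j$ of $\xi$ and $\xi'$ differ, in some coordinate.

All coordinates of $\zeta$ have modulus less than $2^{p'+1}$. In a coordinate where the digits of this run differ, they contribute a nonzero multiple of $2^p$. The lower-order parts of both points lie in $[0,2^{p-1})$, because $p-1\notin J$ and $p-1\ge i_0$. Thus

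$$2^{p-1}<\|\zeta\|_\infty<2^{p'+1}.$$

It follows that $2^{j-1}\le\|\zeta\|_\infty<2^{j+1}$ for some $j\in J$. The interval $[\|\zeta\|/2,\|\zeta\|]$ is then covered by two intervals $[2^k,2^{k+1})$ with $j-2\le k\le j+d$.

Let $O$ be uniform and, independently, let $\lambda$ have density $1/(\lambda\log2)$ on $[1/2,1]$. Since $j\in U$, the mean of $\mathrm E[|D(\lambda O\zeta)|^2]$ is

$$\frac1{\log2}\int_{\|\zeta\|/2}^{\|\zeta\|}s(\rho)\frac{d\rho}\rho\le3\delta\,a(A)h^d.$$

Hence, the mean of $I(\lambda,O)$ is at most $3\delta\,a(A)h^da(\Omega)^2$.

*Comparison.* Put $v(J)=h^da(\Omega)=(h\,2^{i_0+\operatorname{card}(J)})^d$. Since $a(A)=nh^d$, the two bounds give

$$2^{-d-2}v(J)-1\le3\delta\,v(J)^2.$$

This excludes $2^{d+3}\le v(J)<2^{2d+3}$, for which the left side is at least $1$ and the right side is less than $3/4$.

For $J=\varnothing$ the set $\Lambda$ is empty, so (A.5) gives $v(\varnothing)\le2^{d+2}$. Adding an element to $J$ multiplies $v(J)$ by $2^d$, and so the excluded interval cannot be skipped. Therefore, $v(J)<2^{d+3}\le16^d$ for every finite $J\subseteq U$. This gives $2^{\operatorname{card}(U)}\le16/(h2^{i_0})$, and (A.4) follows. ∎

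**Result 4.** *Inequality (2.6) holds.*

*Proof.* Let $K$ be a positive integer with $2^K\ge\Gamma$. Define

$$H=\{i\ge i_0:\ \{i+3,\dots,i+3+K\}\subseteq U\},\qquad G=\sum_{i\ge i_0,\ i\notin H}e_i.$$

Suppose that $i\ge i_0$ and $i\notin H$. Then $s_k\ge\delta a(A)h^d$ for some $k$ with $i+1\le k\le i+K+d+3$. For $2^i\le\|\eta\|<2^{i+1}$, the inner integral in (A.2) is therefore at least $2^{-(d+1)(K+d+4)}\delta a(A)h^d$. Summing over these $i$,

$$R(y)\ge2^{-(d+1)(K+d+4)}\,\delta\,h^d\,G. \tag{A.6}$$

It remains to bound $G$ from below. The set $H$ is finite. Let its maximal runs, in increasing order, be $\{p_k,\dots,q_k-1\}$ for $k=1,\dots,m$, where possibly $m=0$.

The $k$th run corresponds to the subset $\{p_k+3,\dots,q_k+2+K\}$ of $U$, which has $q_k-p_k+K$ elements. These subsets are disjoint. Indeed, if the $k$th met the next one, their union would be an interval in $U$, and $q_k$ would belong to $H$. Hence,

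$$\operatorname{card}(H)+mK\le\operatorname{card}(U). \tag{A.7}$$

Put $q_0=i_0$, $p_{m+1}=\infty$ and $G_k=\sum_{q_{k-1}\le i<p_k}e_i$, so that $G=G_1+\dots+G_{m+1}$. Result 2 and the subadditivity of $\gamma_C$ give

$$\gamma_{q_{k-1}}\le\Gamma(\gamma_{p_k}+G_k)\le\Gamma\big(2^{q_k-p_k}\gamma_{q_k}+G_k\big),\qquad k=1,\dots,m.$$

Letting $j\to\infty$ in (A.3) also gives $\gamma_{q_m}\le\Gamma G_{m+1}$. Iterating these inequalities, and then using (A.7) and (A.4),

$$\gamma_{i_0}\le\Gamma^{m+1}2^{\operatorname{card}(H)}G\le\Gamma\,2^{\operatorname{card}(U)}G\le32\sqrt d\,\Gamma\,\frac\ell h\,G.$$

Since $2^{-i_0}\ge\ell$, we have $\gamma_{i_0}\ge\gamma_C(\ell)$. Thus $G\ge hL_C(\ell)/(32\sqrt d\,\Gamma)$. Substitution in (A.6) proves (2.6) with

$$c=\frac{2^{-(d+1)(K+d+4)}\,\delta}{32\sqrt d\,\Gamma}.\qquad∎$$

**Result 5.** *The bounds in (2.7) hold.*

*Proof.* Fix $\ell\le\ell_A$. The function $W$ in (A.2) is continuous and strictly positive, because $\widehat y$ is continuous and $\widehat y(0)>0$. Let $W_\ell>0$ be its minimum on $\|\xi\|\le1/\ell$.

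A strategy which is not balanced at range $\ell$ has risk at least $W_\ell/4$. Every other strategy satisfies (2.6). Hence, for all $n$,

$$R_n^*(y)\ge\min\{W_\ell/4,\ c\,h^{d+1}L_C(\ell)\}.$$

Here $L_C(\ell)>0$, since $k\gamma_C(\ell)\ge\gamma_C(k\ell)=2a(C)$ for large $k$. This proves the first bound. The second follows by letting $n\to\infty$, then $\ell\to0$, and using (2.3). ∎

**Result 6.** *Under (3.1), inequalities (3.2) and (3.4) hold. Moreover, if $y$ has values in $\{0,1,\dots,M\}$, every linear strategy of size $n$ balanced at a range $\ell\in[h,\ell_A]$ satisfies*

$$R(y)\ge\frac{c}{M^2b^{d+1}}\,\frac h\ell\,R_{\mathrm{SS}}(y). \tag{A.8}$$

*Proof.* Under SS the estimator is unbiased and

$$\mathrm{MSE}[f]=\frac12\sum_{k=1}^n\int_{A_k}\!\int_{A_k}(f(u)-f(v))^2\,du\,dv. \tag{A.9}$$

Let $f=(1_C)_{t,O,z}$ and $\|u-v\|\le bh$. The integral of $(f(u)-f(v))^2$ over $z$ is at most

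$$t^d\gamma_C(bh/t)\le2b\,t^{d-1}\gamma_C(h).$$

Since $\sum_ka(A_k)^2\le(bh)^da(A)$, inequality (3.2) follows.

Applying (3.3) to $\cos(2\pi\xi\cdot u)$ and $\sin(2\pi\xi\cdot u)$ gives $\mathrm E[|D(\xi)|^2]\le Bh^da(A)$. The ball of radius $1/\ell$ has volume at most $(2/\ell)^d$, so (2.5) holds with $\ell=8B^{1/d}h$. Moreover, $L_C(\ell)\ge(h/\ell)L_C(h)$ whenever $\ell\ge h$. Thus (2.6) and (3.2) give (3.4).

For integer-valued $y$, let $C_k=\{y\ge k\}$. Then

$$(y(u)-y(v))^2\le M\sum_{k=1}^M(1_{C_k}(u)-1_{C_k}(v))^2.$$

By (A.9) and (3.2), $R_{\mathrm{SS}}(y)\le M^2b^{d+1}h^{d+1}\max_kL_{C_k}(h)$. Each $C_k$ of positive measure satisfies (2.4) with $\tau=k-1$. Hence, (2.6) gives (A.8). ∎

**Remark 1.** Suppose that $a(\partial A)=0$. Consider a partition, possibly random, of a set containing $A$ into cells of diameter at most $bh$. Place one site in each cell by any rule. Weight it by the volume of the cell if it falls in $A$, and discard it otherwise.

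Let $\ell\ge8bh$, and let $f_z$ be the indicator of the ball with center $z$ and radius $\ell/8$. A cell contributes to the error for $f_z$ only if $1_Af_z$ is not constant on it, and then it contributes at most its volume. Thus the error is always at most $\kappa\ell^d$ in modulus. If $z$ is farther than $\ell$ from $\partial A$, the error is at most $\kappa bh\ell^{d-1}$ for $z\in A$, and it is zero for $z\notin A$.

For $\|\xi\|\le1/\ell$, we have $\widehat f_0(\xi)\ge\cos(\pi/4)\int f_0$. By Plancherel's theorem, the left side of (2.5) is therefore at most

$$\kappa\,(bh/\ell)^2a(A)+\kappa\,a(\{z:\operatorname{dist}(z,\partial A)\le\ell\}).$$

If $\ell$ is a sufficiently large fixed multiple of $bh$, this is at most $a(A)/4$ for all large $n$. Hence, (A.8) applies with $h/\ell$ bounded away from zero.

**Result 7.** *Let $A=[0,1)^d$. For arbitrarily large $B$ and, given $B$, arbitrarily large $n$, there exist a set $C$ and an unbiased strategy of size $n$, with positive weights, such that (3.3) holds and*

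$$R(1_C)\le\kappa B^{-1/d}h^{d+1}L_C(h).$$

*Proof.* First, a cluster is constructed. Fix a positive integer $q$. For each $j\in\mathbb Z^d$ with $\|j\|\le q$, divide $j+[0,1)^d$ into $q_j^d$ congruent cubes, where $q_j=\lceil q(1+\|j\|)^{-2}\rceil$. Regard the rest of the space as one further cell. The number $B$ of cells satisfies $q^d\le B\le\kappa q^d$.

Give a cell $E$ the weight $\pi_E=\int_E\phi$, which is positive since $\phi$ is analytic. Independently in each cell, draw $X_E$ with density $\phi1_E/\pi_E$.

Let $\sigma$ be the function of period $1$ equal to $1/2$ on $[0,1/2)$ and to $-1/2$ on $[1/2,1)$. For a unit vector $v$, $t\in(0,1]$ and $\theta\in\mathbb R$, put

$$Z=\sum_E\pi_E\,\sigma(v\cdot X_E/t+\theta).$$

If $X$ has density $\phi$, then $v\cdot X/t$ is uniform modulo $1$, because $\widehat\phi(rv/t)=0$ for all nonzero integers $r$. Hence, $\mathrm E[Z]=0$.

A unit cube meets at most $\kappa/t$ of the hyperplanes where $\sigma(v\cdot x/t+\theta)$ jumps. Each of them meets at most $\kappa q_j^{d-1}$ of its cells, and the remaining cells contribute no variance. The unbounded cell contributes at most $\kappa q^{-d-1}$. By the rapid decay of $\phi$,

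$$\mathrm E[Z^2]\le\frac\kappa t\sum_jq_j^{-d-1}\sup_{j+[0,1)^d}\phi^2+\kappa q^{-d-1}\le\frac{\kappa}{t}\,q^{-d-1}. \tag{A.10}$$

Now divide $A$ into $m$ congruent cubes, where $m^{1/d}\ge q^{d+1}$, and draw independent uniform points $Y_1,\dots,Y_m$ in them. Attach to each an independent copy $(X_{i,E})$ of the cluster. For a large integer $k$, use the sites $Y_i+X_{i,E}/k$, reduced modulo $1$, with weights $\pi_E/m$. The size is $n=mB$.

Translations modulo $1$ preserve Lebesgue measure, so the estimator is unbiased. By independence and Jensen's inequality, $\mathrm{MSE}[f]\le m^{-1}\int_Af^2$. This is (3.3).

Let $C$ be the striped set with indicator $1_A(u)(1/2+\sigma(ku_1))$. Once $1/(2k)\le h$, we have $\gamma_C(h)=1$, so that $h^{d+1}L_C(h)=1/(mB)$.

Fix $(t,O,z)$, let $A'=z+tOA$, and let $k\to\infty$. The total of $(1_C)_{t,O,z}$ tends to $a(A\cap A')/2$. With probability tending to one, no site needs reduction modulo $1$, and each site lies on the same side of $\partial A'$ as its $Y_i$. On this event the estimator equals

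$$\frac1m\sum_{i=1}^m1_{A'}(Y_i)\Big(\frac12+Z_i\Big).$$

Given the $Y_i$, the $Z_i$ are independent, have mean zero and satisfy (A.10). All the quantities involved are bounded, and therefore

$$\limsup_{k}\mathrm{MSE}[(1_C)_{t,O,z}]\le\frac14\operatorname{Var}\Big[\frac1m\sum_i1_{A'}(Y_i)\Big]+\frac{\kappa\,a(A\cap A')}{t\,m\,q^{d+1}}.$$

The mean squared error is at most $1$, and it vanishes for $z$ outside a fixed bounded set. Hence, Fatou's lemma allows integration of this bound. Using (3.2) and (2.3) for the first term and $\int a(A\cap A')\,dz=t^d$ for the second,

$$\limsup_kR(1_C)\le\kappa m^{-1-1/d}+\frac{\kappa}{m\,q^{d+1}}\le\frac{\kappa B^{-1/d}}{mB}.$$

A sufficiently large $k$ gives the result. ∎

**Remark 2.** Consider $n$ points of $[0,1)^d$ with real weights summing to one, and let $D_1$ be their function $D$. Repeat them periodically over $A=[0,k)^d$. Then $h=n^{-1/d}$, and $\ell_A$ may be taken proportional to $k$.

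The function $|D|^2/a(A)$ is $|D_1|^2$ times a product of Fejér kernels. Since $D_1$ is continuous and $D_1(0)=0$, the strategy is balanced at range $2$ for large $k$. As $k\to\infty$, translations near $\partial A$ contribute $O(1/k)$ to (2.2). Thus $R(1_C)$ tends to the mean squared error of the original points over the similar copies of $C$ wrapped on the torus.

If $\operatorname{diam}(C)<2$, then $L_C(2)=a(C)$. By (2.6), that mean squared error is at least

$$c\,a(C)\,n^{-1-1/d},$$

where $c$ depends only on $d$. This is the Beck–Montgomery bound for an arbitrary Borel set of diameter less than $2$ and arbitrary real weights summing to one.
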